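# Extracting Neural Networks with Fewer Queries than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A functionally equivalent extraction attack uses chosen queries to rebuild a remote neural network exactly. For a network with $d$ inputs and $h$ first-layer neurons, the best provable attacks make on the order of $dh$ queries. This has been called optimal, because there are $dh$ weights to learn. However, a classifier answers each query with $K$ numbers. We ask how many queries an input feature really costs.

We show that the cost is exactly the optimum $\tau$ of a Hölder–Brascamp–Lieb linear program, built from the Jacobians of the layers above the first weight matrix. A ReLU network of any depth with independent first-layer rows can be extracted with $\tau d+O(1)$ queries as $d$ grows. Conversely, $\tau(d-h)$ queries are necessary even if the upper layers are known. For two layers, $\tau$ is the fractional arboricity of the output weights, and we give a polynomial-time attack with $\tau d+O(h\log h)$ queries against a lower bound of $\tau d$.

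For typical networks $\tau=\max(1,h/K)$, which improves the leading term of earlier attacks by a factor of $\min(h,K)$. We also determine how the cost changes when scores are withheld or rounded.

## 1 Introduction

A model served through a prediction interface is protected partly by the cost of querying it. Providers charge for queries and cap their number. To set a cap that prevents theft, a provider needs to know how few queries can suffice.

Jagielski et al. [1] gave the first practical attack that recovers a two-layer ReLU network from its logits. It makes $O(dh)$ queries, and they argue by counting parameters that no attack can do better. Later work has kept to this rate. Carlini et al. [3] reduce to a single output, and Daniely and Granot [4] treat scalar networks. Abad et al. [5] use all the outputs, but to improve precision at the same number of queries.

With $K$ outputs, counting parameters supports only a bound of $dh/K$. It is not clear that this can be reached. At a critical point of one neuron, every logit reports a multiple of the same weight vector, so existing attacks learn the same thing $K$ times. Nor can $dh/K$ always be the answer, since many neurons may feed the same logit.

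In this paper we find the true rate, which we call the *price* of an input feature. Our results are as follows.

- We express the price as a linear program, and prove matching upper and lower bounds for networks of any depth.
- We attain the price in polynomial time for two-layer networks of any width, by querying where many neurons are critical at once.
- We compute the price of typical networks under logit, score and top-$k$ access.
- We show that, when answers are rounded, paying a fraction $\theta$ of the price buys at most a fraction $\theta$ of the bits of precision, up to an additive constant.

## 2 Preliminaries

We write the victim as $\mathcal O(x)=g(Wx)$, where $W\in\mathbb R^{h\times d}$ is the first weight matrix. The *head* $g$ contains everything else: the first bias and activation, the later layers, and any processing of the logits.

We assume that $\mathbb R^h$ is partitioned into finitely many Borel *cells* $C_1,\dots,C_q$, each contained in the closure of its interior. On $C_j$ the head agrees with a map $g_j$ that is real-analytic on $\mathbb R^h$. This covers networks built from ReLU, max pooling, tanh, GELU and softmax. It also covers top-$k$ scores, with labels treated as locally constant outputs and ties broken so that the condition on cells holds.

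A point $z$ is *regular* if it is interior to a cell, and then $J(z)$ is the Jacobian of $g$ at $z$. Regular points are dense. The head is *piecewise affine* if it is continuous and every $g_j$ is affine, as for a ReLU network that returns logits.

For a matrix $M$ with $h$ nonzero columns, let $M_S$ be the submatrix with columns in $S$. The *fractional arboricity* of $M$ is
$$\rho(M)=\max_{\emptyset\ne S\subseteq[h]}\frac{|S|}{\operatorname{rank}M_S}.$$
Edmonds [6] proved that a matroid can be partitioned into $N$ independent sets if and only if $|S|\le N\operatorname{rank}S$ for every subset $S$. The partition can be found in polynomial time. We use this in the following form.

**Lemma 1.** *Let $k,n\ge1$ and $N=\lceil n\max(\rho(M),h/k)\rceil$. One can find sets $I_1,\dots,I_N\subseteq[h]$, each indexing at most $k$ independent columns of $M$, such that every index lies in exactly $n$ of them.*

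*Proof.* Take the matroid with rank function $\min(k,\operatorname{rank}M_S)$. Its largest ratio of size to rank is $\max(\rho(M),h/k)$. Replace each element by $n$ parallel copies and apply Edmonds' theorem. An independent set contains at most one copy of each element. ∎

## 3 Threat Model

### 3.1 Adversarial Goals

The adversary is randomized and adaptive, and may query any real input. Answers and arithmetic are exact, except in Section 6.2. The adversary's decisions and the event of its success are assumed to be Borel.

**Functionally equivalent extraction.** As in [1], the adversary must output a function equal to $\mathcal O$ on every input.

**Extension.** The adversary knows $g$ and may query
$$F_X(y,v)=g(y+Xv),\qquad y\in\mathbb R^h,\ v\in\mathbb R^n.$$
It must recover $X\in\mathbb R^{h\times n}$. This is the task left to an adversary who has extracted the victim on a generic $h$-dimensional subspace and has $n=d-h$ features to go.

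**Existing attacks.** Table 1 compares our bounds with earlier ones.

| Attack | ReLU network | Queries | Lower bound proved here |
|---|---|---|---|
| Milli et al. [2] | 2 layers, independent rows | $O(dh\log h)$ | |
| Jagielski et al. [1] | 2 layers, independent rows | $O(dh)$ | |
| Daniely and Granot [4] | 2 layers, $\delta$-regular | $O(dh+h\log(1/\delta))$ | |
| Theorem 4 | 2 layers, general position | $\tau d+O(h\log h)$ | $\tau d$ |
| Theorem 3 | any depth, independent rows | $\tau d+O(1)$ | $\tau(d-h)$ |

*Table 1: Query bounds, with conditioning and failure probability fixed. The $O(1)$ term depends on $h$ but not on $d$.*

### 3.2 The Price of an Input Feature

A query $(z,\varepsilon v)$ with $\varepsilon$ small reveals essentially $J(z)Xv$. Suppose that we spend $p_tn$ queries near each point $z_t$, and that the columns of $X$ lie in a subspace $U$. We then have $n\dim U$ unknowns and at most $n\sum_tp_t\dim J(z_t)U$ equations. So parameters must be counted separately in every subspace.

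**Definition 3.1.** A *cover* of $g$ consists of finitely many regular points $z_t$ and weights $p_t\ge0$ such that
$$\sum_t p_t\,\dim\big(J(z_t)U\big)\ \ge\ \dim U\qquad\text{for every subspace }U\subseteq\mathbb R^h.$$
The *price* $\tau=\tau(g)$ is the infimum of $\sum_tp_t$ over all covers.

These are the subspace conditions of the Hölder–Brascamp–Lieb inequalities [7, 8].

A cover exists exactly when no nonzero vector lies in the kernel of every $J(z)$. In that case some $h$ or fewer Jacobians have trivial common kernel, and giving each weight one shows that $\tau\le h$. We assume throughout that a cover exists. For a piecewise affine head this only means that directions which $g$ ignores have been removed.

The price is unchanged by an invertible linear change of variables. If every Jacobian has rank at most $r$, then taking $U=\mathbb R^h$ gives $\tau\ge\max(1,h/r)$.

**Proposition 1.** *If $g(z)=A\,\mathrm{ReLU}(z+b)+c$ and $A$ has no zero column, then $\tau(g)=\rho(A)$.*

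The proof is in Appendix D. For generic $A\in\mathbb R^{K\times h}$ the price is $\max(1,h/K)$. For example, three neurons and two logits give price $3/2$. In contrast, if $h-K+1$ columns are parallel and $A$ has rank $K$, the price is $h-K+1$. Thus the architecture and the rank of $A$ do not determine it.

### 3.3 The Price Must Be Paid

**Theorem 1.** *Fix a head $g$ and an attack, which may depend on $g$.*

*(a) For almost every $X$, the attack has probability zero of solving the extension problem with fewer than $\tau n$ queries.*

*(b) If $d>h$, then for almost every $W$ it has probability zero of extracting $\mathcal O$ with fewer than $\tau(d-h)$ queries.*

*(c) For the two-layer head of Proposition 1, with any $h$ and any $d\ge2$, the conclusion of (b) holds with $\rho(A)\,d$ in place of $\tau(d-h)$.*

The count in Section 3.2 is not yet a proof, because each query may depend arbitrarily on earlier real-valued answers. We show that a run with too few queries always leaves a direction of $X$ unobserved. We then slice the parameter space one answer at a time to show that success is a null event. Appendix A gives the details.

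## 4 Extraction at Any Depth

We now show that the subspace conditions are the only obstruction.

**Attack intuition.** Recovering one column of $X$ at a time is wasteful, since the optimal weights $p_t$ are fractions. We instead read $X$ as the coefficients of a polynomial curve, and use the queries near $z_t$ to measure its derivatives at parameter $t$. A nonzero curve invisible to all these queries would have a Wronskian with more roots than its degree. This root count is due to Guruswami and Kopparty [9].

### 4.1 Query Design

**Lemma 2.** *The price is attained by a cover with at most $h$ points.*

This is proved in Appendix B. Fix such a cover $(z_t,p_t)_{t=1}^m$, and write $J_t=J(z_t)$. Let $\mu(\xi)=(1,\xi,\dots,\xi^{n-1})^\top$ and $N_t=\lceil p_tn\rceil+h-1$. Define directions by differentiating $\mu$:
$$v_{t,j}=\mu^{(j)}(t),\qquad 1\le t\le m,\quad 0\le j<N_t.$$
There are fewer than $\tau n+h^2$ of them.

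**Lemma 3.** *The linear map $L(X)=(J_tXv_{t,j})_{t,j}$ is injective.*

*Proof.* Suppose $L(X)=0$ and $X\ne0$. Let $U$ be the column space of $X$, and let $u=\dim U$. In any basis of $U$, the coordinates $f_1,\dots,f_u$ of the curve $X\mu(\xi)$ are linearly independent polynomials of degree less than $n$. Their Wronskian
$$\Omega=\det\big(f_l^{(j)}\big)_{0\le j<u,\ 1\le l\le u}$$
is therefore a nonzero polynomial of degree less than $un$. A change of basis multiplies it by a nonzero constant.

Fix $t$ and let $r=\dim J_tU$. Choose a basis whose last $u-r$ vectors span $U\cap\ker J_t$. The curve $J_tX\mu(\xi)$ vanishes to order at least $N_t$ at $\xi=t$, and hence so do $f_1,\dots,f_r$. Every entry in the first $r$ columns of the Wronskian then vanishes there to order at least $N_t-(u-1)\ge p_tn$. So $\Omega$ vanishes at $t$ to order at least $np_t\dim J_tU$.

Summing over $t$ and using the cover inequality, $\Omega$ has at least $nu$ roots with multiplicity. This is a contradiction. ∎

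### 4.2 Solving the Extension Problem

**Theorem 2.** *Given $g$ and a bound on $\|X\|$, fewer than $\tau n+h^2$ non-adaptive queries determine $X$. If $g$ is piecewise affine, $X$ is found by solving a linear system.*

*Proof.* Query the points $(z_t,\varepsilon v_{t,j})$ and form
$$\Phi_\varepsilon(X)=\left(\frac{g(z_t+\varepsilon Xv_{t,j})-g(z_t)}{\varepsilon}\right)_{t,j}.$$
For small $\varepsilon$, every argument stays interior to the cell of $z_t$, for all $X$ in the given ball. If $g$ is piecewise affine, then $\Phi_\varepsilon=L$ and Lemma 3 applies.

In general, $D\Phi_\varepsilon\to L$ uniformly on the ball as $\varepsilon\to0$. Let $\sigma>0$ be the least singular value of $L$, and choose $\varepsilon$ with $\|D\Phi_\varepsilon-L\|\le\sigma/2$. Integrating along a segment gives $\|\Phi_\varepsilon(X)-\Phi_\varepsilon(X')\|\ge\frac\sigma2\|X-X'\|_F$, so $\Phi_\varepsilon$ is injective on the ball. ∎

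### 4.3 Removing Knowledge of the Head

A *piece* of a piecewise affine head is an affine map that agrees with it on a nonempty open set. Call the victim *$\kappa$-conditioned* if:

- all $h$ singular values of $W$ lie in $[1/\kappa,\kappa]$, and
- each piece agrees with $g$ on a ball of radius $1/\kappa$ inside $\{\|z\|\le\kappa\}$.

Every ReLU network with independent first-layer rows is $\kappa$-conditioned for some $\kappa$.

**Theorem 3.** *There is an attack that, given only $d$, $h$, $\kappa$ and $\beta$, extracts any $\kappa$-conditioned victim with probability at least $1-\beta$ using at most $\tau(g)\,d+C(h,\kappa,\beta)$ queries.*

*Proof.* Draw a standard Gaussian matrix $G\in\mathbb R^{d\times h}$. Then $T=WG$ is $(WW^\top)^{1/2}$ times a standard $h\times h$ Gaussian matrix. So with probability at least $1-\beta$ we have $\|T\|,\|T^{-1}\|\le\kappa'$, where $\kappa'$ depends only on $h,\kappa,\beta$.

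We first extract $\tilde g(y)=\mathcal O(Gy)=g(Ty)$. Each of its pieces is attained on a ball of radius $1/(\kappa\kappa')$ inside $\{\|y\|\le\kappa\kappa'\}$. Query a grid fine enough that every such ball contains a grid cube. For each cube, interpolate an affine map through $h+1$ affinely independent corners. The resulting finite list contains every piece.

For each two distinct listed maps that agree somewhere, choose a hyperplane containing the set where they agree. On an open chamber of this arrangement, the listed maps differ from each other at every point. By continuity and connectedness, $\tilde g$ equals one of them on the whole chamber, and one query identifies it. The chambers are dense, so this determines $\tilde g$. The number of queries so far depends only on $h,\kappa,\beta$.

Now let the columns of $H$ be an orthonormal basis of the orthogonal complement of the columns of $G$. Then
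$$\mathcal O(Gy+Hv)=\tilde g(y+Xv),\qquad X=T^{-1}WH,\qquad \|X\|\le\kappa\kappa'.$$
Since $\tau(\tilde g)=\tau(g)$, Theorem 2 finishes the extraction with fewer than $\tau(d-h)+h^2$ further queries. ∎

The grid search is exponential in $h$, which the hidden-rectangle networks of [1, Theorem 1] make unavoidable in general. Any faster attack on the $h$-input network $\tilde g$ can replace it.

## 5 Efficient Extraction of Two-Layer Networks

For two layers we can make the additive term nearly linear in $h$ and the running time polynomial. We can also allow $h>d$.

**Attack intuition.** Neurons with independent output weights can be told apart within a single answer. We therefore query near points where a whole independent set is critical. Reaching such a point requires some knowledge of the weights, so we bootstrap: knowing the network on $k$ dimensions lets us make $k$ neurons critical together.

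### 5.1 Notation and Assumptions

Let $\mathcal O(x)=\sum_{i=1}^ha_i\,\mathrm{ReLU}(w_i\cdot x+b_i)+c$, where the nonzero vectors $a_i\in\mathbb R^K$ are the columns of $A$. Write $\rho=\rho(A)$. The adversary knows $h$ and a number $\Lambda\ge1$, but none of the weights. We assume:

- **(A1)** Any $K+1$ or fewer of the $w_i$ are linearly independent.
- **(A2)** $\sum_i\epsilon_ia_iw_i^\top\ne0$ for every nonzero $\epsilon\in\{-1,0,1\}^h$.
- **(A3)** $|b_i|\le\Lambda\|w_i\|$, and the angle between any two $w_i$ has sine at least $1/\Lambda$.

Both (A1) and (A2) follow from the independence of the rows assumed in [1, 2]. When $d>K$ they also hold for almost every $W$, at any width.

**Theorem 4.** *Let $0<\beta<1/2$. Under (A1)–(A3), there is an attack that extracts $\mathcal O$ with probability at least $1-\beta$, using*
$$\rho\,d+O\big(h\log(h\Lambda/\beta)\big)$$
*queries and $\mathrm{poly}(d,h,K,\log(\Lambda/\beta))$ arithmetic operations. It outputs $h$ ReLU units plus an affine term. If the $w_i$ are independent, it recovers the victim's parameters up to permutation and positive scaling.*

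Draw independent standard Gaussian vectors $x_0,u_1,\dots,u_d$. Almost surely the $u_k$ form a basis, so it suffices to extract $f(s)=\mathcal O(x_0+\sum_ks_ku_k)$. Put
$$\gamma_i=w_i\cdot u_1,\qquad \omega_{ik}=\frac{w_i\cdot u_k}{\gamma_i},\qquad t_i=-\frac{w_i\cdot x_0+b_i}{\gamma_i},\qquad \alpha_i=|\gamma_i|a_i.$$
Let $\sigma_i=1$ if $\gamma_i<0$, and $\sigma_i=0$ otherwise. As in [4], the identity $\mathrm{ReLU}(-z)=\mathrm{ReLU}(z)-z$ moves the unknown signs into an affine term:
$$f(s)=\sum_i\alpha_i\,\mathrm{ReLU}(\omega_i\cdot s-t_i)+\sum_ks_k\ell_k+c',\qquad \ell_k=-\sum_i\sigma_i\alpha_i\omega_{ik}.\tag{1}$$
Note that $\omega_{i1}=1$. By *feature $k$* we mean the vector $\ell_k$ together with $\omega_{1k},\dots,\omega_{hk}$.

### 5.2 Attack Overview

The attack has three phases.

- **Critical point search** finds every $t_i$ and $\alpha_i$, the constant $c'$, and feature 1.
- **Bootstrapping** recovers features $2,\dots,\min(h,d)$ one at a time.
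- **Sign recovery and completion** expresses the linear term through the weights, then recovers all remaining features in one batch.

The last two phases share a weight recovery routine.

### 5.3 Critical Point Search

Along the $s_1$-axis, $f$ is piecewise affine, and its slope jumps by $\alpha_i$ at $t_i$. We locate the jumps by the bisection of [2] and the line intersection of [1].

**Lemma 4.** *With probability at least $1-\beta$, $O(h\log(h\Lambda/\beta))$ queries recover all $t_i$ and $\alpha_i$, together with $\ell_1$, $c'$ and an upper bound on every $|\omega_{ik}|$.*

The proof is in Appendix C. Since $\alpha_i$ is a nonzero multiple of $a_i$, the adversary now knows which sets of columns of $A$ are independent.

### 5.4 Weight Recovery

Suppose features $1,\dots,k$ are known. Let $X\in\mathbb R^{h\times n}$ have rows $X_i=(\omega_{i,k+1},\dots,\omega_{i,k+n})$.

**Lemma 5.** *Suppose the linear map $v\mapsto\sum_lv_l\ell_{k+l}$ is either known, or equal to $v\mapsto\sum_i\lambda_i\alpha_i(X_i\cdot v)$ for a known $\lambda\in\mathbb R^h$. Then, almost surely, $\lceil n\max(\rho,h/k)\rceil$ queries determine $X$ in polynomial time.*

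*Proof.* In the first case we subtract the known term and take $\lambda=0$. Let $I_1,\dots,I_N$ be the sets given by Lemma 1 for the columns $\alpha_i$. Each has size at most $\min(k,K)$.

*Choosing the points.* Restrict the forms $\omega_i\cdot s-t_i$ to the first $k$ coordinates. Before division by $\gamma_i$, the coefficients of any $K+1$ or fewer of these forms have a joint density, by (A1). So almost surely, for every set $I$ of size at most $\min(k,K)$:

- the forms in $I$ have independent linear parts, and
- no other form is a linear combination of them.

The forms in $I_j$ therefore vanish on a nonempty flat, on which no other form vanishes identically. At a random point $y_j$ of that flat, exactly the neurons in $I_j$ are critical. By moving to a nearby point $y_j'$, we can give each $i\in I_j$ any state $e_{ji}\in\{0,1\}$, where 1 means active. The other neurons keep their states, and no neuron is critical at $y_j'$.

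*The queries.* Let $v_j=(1,j,\dots,j^{n-1})$ and query $f(y_j',\varepsilon v_j,0)$. The bound from Lemma 4 lets us choose $\varepsilon$ so that no neuron changes state. The value $f(y_j',0,0)$ is already known, so we learn
$$\sum_{i=1}^h(D_{ji}+\lambda_i)\,\alpha_i\,(X_i\cdot v_j),$$
where $D_{ji}$ is the state of neuron $i$ at $y_j'$. Apply a left inverse of the matrix with columns $\alpha_i$, $i\in I_j$. For each $i\in I_j$ this gives
$$e_{ji}\,(X_i\cdot v_j)+R_{ji}(X),$$
where $R_{ji}$ is a known linear form that does not depend on any of the chosen bits.

*Choosing the bits.* Each $i$ lies in exactly $n$ sets, and any $n$ of the $v_j$ are independent. So the $hn$ numbers $X_i\cdot v_j$ with $i\in I_j$ are linear coordinates for $X$. In these coordinates the system has matrix $R+\operatorname{diag}(e)$, with $R$ known before any query is made.

Choose the bits in order. Each leading principal minor is affine in its last bit, with slope equal to the preceding minor. If the preceding minor is nonzero, one of the two values of the bit keeps the new minor nonzero. The empty minor is 1, so the final matrix is invertible. ∎

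### 5.5 Bootstrapping

For $k=1,\dots,\min(h,d)-1$ we recover feature $k+1$ as follows. Query a point with $s_1<\min_it_i$, with $s_{k+1}$ small and nonzero, and with all other coordinates zero. Every ReLU in (1) vanishes there, so the answer gives $\ell_{k+1}$. Then apply Lemma 5 with $n=1$.

### 5.6 Sign Recovery and Completion

If $d<h$ we are done. Otherwise, solve for $\lambda\in\mathbb R^h$ in
$$\ell_k=\sum_i\lambda_i\alpha_i\omega_{ik},\qquad k=1,\dots,h.\tag{2}$$
By (1), $\lambda=-\sigma$ is a solution. We claim that almost surely every solution satisfies (2) for all $k\le d$.

Let $\mathcal M$ be the span of the matrices $a_iw_i^\top$, so that $\dim\mathcal M\le h$. Consider the subspace of $\mathcal M$ that annihilates $u_1,\dots,u_k$. While it is nonzero, the next Gaussian vector almost surely lowers its dimension. Hence only the zero matrix in $\mathcal M$ annihilates $u_1,\dots,u_h$. For a solution $\lambda$, the matrix
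$$\sum_i(\lambda_i+\sigma_i)\operatorname{sign}(\gamma_i)\,a_iw_i^\top$$
annihilates these vectors, so it is zero. This proves the claim.

If $d>h$, we now apply Lemma 5 with $k=h$ and $n=d-h$. This recovers all remaining $\omega_{ik}$, and (2) gives the remaining $\ell_k$.

If the $w_i$ are independent, then so are the matrices $a_iw_i^\top$. In that case $\lambda=-\sigma$, which gives the sign of every neuron.

### 5.7 Results

**Query complexity.** Let $m=\min(h,d)$. After critical point search, the number of queries is
$$\sum_{k=1}^{m-1}\Big(1+\big\lceil\max(\rho,h/k)\big\rceil\Big)+\lceil\rho(d-m)\rceil\ \le\ \rho d+h(3+\ln h).$$
Together with Lemma 4, this proves Theorem 4. ∎

**Comparison to prior work.** By Theorem 1(c), the term $\rho d$ is optimal for every $A$, including its constant. The largest CIFAR-10 victim in [1] has $d=3072$, $h=512$ and $K=10$, giving about 1,570,000 first-layer weights. If any ten of its output columns are independent, then $\rho d$ is about 157,000. When all $h$ output columns are independent, $d+O(h\log h)$ queries recover all $dh$ weights.

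## 6 Limiting the Oracle's Answers

### 6.1 Returning Fewer Scores

The taxonomy of [1] orders interfaces by how much they reveal. The price makes this ordering quantitative.

Call a fully connected ReLU network with $K\ge2$ classes *unblocked* if, when the first hidden layer outputs zero, every later hidden layer has at least $K$ active neurons. Two-layer networks are always unblocked. Suppose the parameters are independent, with symmetric continuous distributions. Then each neuron in a later layer is active with probability $1/2$, independently given the preceding layers. By Hoeffding's inequality, a layer of width $w\ge4K$ violates the condition with probability at most $e^{-w/8}$.

**Theorem 5.** *For almost every unblocked network, of any depth, the price is given by Table 2.*

| Model access | Price |
|---|---|
| logits | $\max(1,\,h/K)$ |
| scores | $\max(1,\,h/(K-1))$ |
| top-$k$ scores, $k<K$ | $\max(1,\,h/k)$ |
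| label and score | $h$ |

*Table 2: Queries per input feature in the extension problem.*

The proof is in Appendix D. For example, if $h\ge1000$, replacing 1000 logits by the top five scores raises the price by a factor of exactly 200.

### 6.2 Returning Fewer Digits

The price remains the threshold when answers have finite precision. Consider the extension problem for a piecewise affine head, with $X$ uniform in $[-1,1]^{h\times n}$. Queries must satisfy $\|v\|_1\le1$, and each output is rounded to the nearest multiple of $\eta\le1$. The *error* of an attack is its largest Euclidean error on a column of $X$.

**Theorem 6.** *The following hold with constants independent of $n$ and $\eta$.*

*(a) For every $\varepsilon>0$ there is $C=C(g,\varepsilon)$ such that $(\tau+\varepsilon)n+C$ queries give error at most $C\eta$.*

*(b) There is $c=c(g)>0$ such that, for every $\theta\in(0,1]$, an attack making fewer than $\theta\tau n$ queries has error at most $c\eta^\theta$ with probability at most $2^{-n}$.*

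This is also proved in Appendix D.

## 7 Related Work

The closest provable attacks are those in Table 1. Attacks on deeper ReLU networks [3, 11, 12] likewise recover the first layer one neuron at a time. Chen et al. [13] remove general-position assumptions for two layers, at the cost of approximate recovery.

Multiple outputs have been used for other purposes. Tramèr et al. [10] treat each returned score as an equation and fit small networks numerically. Carlini et al. [14] use logit vectors to recover the last layer of a language model. Abad et al. [5] exploit the rank-one jump of the Jacobian at a critical point, and observe that it exposes output columns, as it does in Section 5.3. Recovering $W$ from $g(Wx)$ is also studied as ridge recovery [15], including for vector-valued maps [16]. We know of no earlier exact characterization of the cost per input dimension.

The linear program of Definition 3.1 comes from Bennett et al. [7] and Christ et al. [8]. The latter use it to bound communication in nested loops. Garg et al. [17] relate its conditions to operator scaling. Lemma 3 is a weighted form of the subspace design argument of [9], and Brakensiek et al. [18] obtain related thresholds for linear constraints on codewords. Our contribution is the identification of this program with the query complexity of extraction, and the attacks that attain it.

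## 8 Conclusion

The cost of extracting an input feature is set by a count of equations and unknowns in every subspace of the first hidden layer. This count gives both a lower bound against adaptive adversaries and a matching attack. For typical classifiers it is $\min(h,K)$ times smaller than the number of weights per feature.

Our results are theoretical, and we have not implemented the attacks. The end-to-end Theorems 3 and 4 assume exact arithmetic, and Theorem 3 makes no claim of efficiency in $h$. The upper bounds for top-$k$ and rounded answers concern the extension problem, where the head is known. A numerically stable end-to-end attack at the optimal price remains open.

## Appendix A: Formal Arguments for Section 3.3

We first prove a general statement about adaptive measurements.

**Lemma 6.** *Let $E$ be a Borel subset of a real-analytic submanifold $M\subseteq\mathbb R^D$. Suppose each $X\in E$ undergoes $k$ real-analytic measurements $\phi_1,\dots,\phi_k:\mathbb R^D\to\mathbb R$, each chosen as a function of the earlier outcomes. Assume that:*

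1. *each sequence of outcomes arises from at most countably many $X\in E$;*
2. *at each $X\in E$, the differentials of its measurements vanish on a common nonzero vector tangent to $M$.*

*Then $E$ has measure zero in $M$.*

*Proof.* We induct on $k$, and may assume that $M$ is connected. If $\dim M=0$, condition 2 makes $E$ empty. If $\dim M>0$ and $k=0$, then $E$ is countable and hence null.

Otherwise, note that $\phi_1$ is the same for all $X$. If it is constant on $M$, discard it and use induction. If not, its critical set on $M$ is a proper analytic subset, and so is null. Off that set, each level set $M_a=\{\phi_1=a\}$ is an analytic submanifold with tangent space $T_XM\cap\ker d\phi_1$. The set $E\cap M_a$ satisfies both conditions for the remaining $k-1$ measurements, so it is null in $M_a$. Fubini's theorem, in local coordinates that include $\phi_1$, finishes the proof. ∎

*Proof of Theorem 1.* (a) By Fubini's theorem we may fix the attack's randomness. Fix also $N<\tau n$ and cells $C_{j_1},\dots,C_{j_N}$. Let $E$ be the set of $X$ on which the attack succeeds after exactly $N$ queries $(y_i,v_i)$, with $z_i=y_i+Xv_i\in C_{j_i}$ for every $i$. There are finitely many such sets, so it suffices to show that $E$ is null.

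On $E$, the $i$th answer consists of the coordinates of the analytic map $X\mapsto g_{j_i}(y_i+Xv_i)$. We take these as the measurements. Condition 1 of Lemma 6 holds because the answers determine the attack's output.

If condition 2 failed at some $X\in E$, the linear map
$$Y\mapsto\big(Dg_{j_i}(z_i)\,Yv_i\big)_{i\le N}$$
would be injective. Injectivity is an open condition, so it would persist when each $z_i$ is replaced by a nearby point $z_i'$ interior to $C_{j_i}$. Restricting to matrices $Y$ with columns in a subspace $U$ gives
$$n\dim U\le\sum_i\dim J(z_i')U.$$
The points $z_i'$ with weights $1/n$ would then form a cover of total weight $N/n<\tau$, which is impossible. So Lemma 6 applies and $E$ is null.

(b) Write $W=[T\mid X]$, and fix an invertible $T$. Then $\mathcal O(T^{-1}y,v)=F_X(y,v)$. If $F_X=F_{X'}$, then $g$ is constant along every direction $(X-X')v$. Such a direction lies in the kernel of every Jacobian, so it is zero. Hence extracting $\mathcal O$ determines $X$. Apply (a) and integrate over $T$.

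(c) Repeat the proof of (a) with $X=W$, $n=d$ and all $y_i=0$. Restrict $E$ to matrices with nonzero, pairwise nonparallel rows, which form a set of full measure. Only condition 1 needs a new argument. For such $W$, the function $\mathcal O$ determines the finite set of jumps $\{\pm a_iw_i^\top\}$ of its Jacobian. Since the $a_i$ are fixed and nonzero, only finitely many such $W$ give the same function. ∎

## Appendix B: Supplement for Section 4

*Proof of Lemma 2.* We use a standard uncrossing argument. Fix the points of any cover. The cover inequalities have coefficients in $\{0,\dots,h\}$, so only finitely many are distinct, and minimizing $\sum_tp_t$ is a linear program. Take an optimal vertex and discard the points of weight zero, leaving $m$ points.

Put $r(U)=(\dim J_tU)_{t\le m}$, and call $U$ *tight* if $p\cdot r(U)=\dim U$. Since $p$ is a vertex, the vectors $r(U)$ with $U$ tight span $\mathbb R^m$.

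For all subspaces $U$ and $V$ we have, coordinatewise,
$$r(U+V)+r(U\cap V)\le r(U)+r(V).$$
Suppose $U$ and $V$ are tight. Take the inner product with the positive vector $p$ and use the cover inequalities. It follows that $U+V$ and $U\cap V$ are tight, and that equality holds in every coordinate.

Let $0=U_0\subsetneq\dots\subsetneq U_k$ be a maximal chain of tight subspaces, so that $k\le h$. Let $V$ be tight and put $V_i=V\cap U_i$. By maximality, $V_k=V$, and $V_i+U_{i-1}$ equals either $U_{i-1}$ or $U_i$. Hence
$$r(V_i)-r(V_{i-1})=r(V_i+U_{i-1})-r(U_{i-1})\in\{0,\ r(U_i)-r(U_{i-1})\}.$$
Summing over $i$ shows that $r(V)$ lies in the span of $r(U_1),\dots,r(U_k)$. Therefore $m\le h$.

Only finitely many linear programs of this form have at most $h$ variables, so the infimum is attained. ∎

## Appendix C: Supplement for Section 5

*Proof of Lemma 4.* Rescale the neurons so that $\|w_i\|=1$, and let $Q=12h/\beta$. Except with probability $3h/Q=\beta/4$, every $i$ satisfies
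$$1/Q\le|\gamma_i|\le Q,\qquad |w_i\cdot x_0|\le Q.$$
Then $|\omega_{ik}|\le Q\|u_k\|$, and $|t_i|<B:=Q(Q+\Lambda)+1$.

Condition on a vector $u_1$ satisfying the bounds on $\gamma_i$. Then $t_i$ is Gaussian with standard deviation at least $1/Q$. By (A3), $t_i-t_j$ is Gaussian with standard deviation
$$\|w_i/\gamma_i-w_j/\gamma_j\|\ge 1/(\Lambda Q).$$
Let $\delta=\beta/(2h^2\Lambda Q)$. By a union bound, the $t_i$ are pairwise at least $\delta$ apart except with probability $\beta/4$.

Take a grid of $P=O(B/\delta)$ points on $[-B,B]$, including the endpoints, with mesh less than $\delta$. Let $\eta=\beta/(2hPQ)$. Except with probability $\beta/2$, no $t_i$ lies in $[p,p+\eta]$ for any grid point $p$. Two queries then give the affine piece of $f$ along the $s_1$-axis at any grid point.

Two different pieces differ in slope by
$$\sum_{i\in S}\alpha_i=\Big(\sum_{i\in S}\operatorname{sign}(\gamma_i)\,a_iw_i^\top\Big)u_1$$
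for some nonempty $S$. By (A2), almost surely none of the finitely many possible matrices annihilates $u_1$. So an interval between grid points contains a critical point exactly when its endpoint slopes differ.

Bisect every such interval. There are at most $h$ at each level, so this takes $O(h\log P)=O(h\log(h\Lambda/\beta))$ queries. Each final interval contains one $t_i$. The difference of its two slopes is $\alpha_i$, and its two pieces meet at $t_i$. The leftmost piece gives $\ell_1$ and $c'$. ∎

## Appendix D: Computing the Price

**Lemma 7.** *Let $g(z)=\varphi(\mathrm{ReLU}(z+b))$, where $\varphi$ is continuously differentiable near $0$ and $M=D\varphi(0)$ has no zero column. Then $\tau(g)\le\rho(M)$.*

*Proof.* Choose $n$ so that $N=n\rho(M)$ is an integer, and take the sets $I_1,\dots,I_N$ of Lemma 1 with $k=h$. Choose a regular point $z_j$ near $-b$ such that $z_j+b$ is positive on $I_j$ and negative elsewhere. Then $J(z_j)=M_jD_j$, where $D_j$ is the coordinate projection onto $I_j$ and $M_j$ is close to $M$. If $z_j$ is near enough, the columns of $M_j$ in $I_j$ are independent, so $\dim J(z_j)U=\dim D_jU$ for every $U$.

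Given $U$, choose a set $S$ of $\dim U$ coordinates onto which $U$ projects bijectively. Then
$$\sum_j\dim D_jU\ \ge\ \sum_j|I_j\cap S|\ =\ n\dim U.$$
So the weights $1/n$ form a cover of total weight $\rho(M)$. ∎

*Proof of Proposition 1.* Lemma 7 gives $\tau\le\rho(A)$. Every Jacobian has the form $AD$ with $D$ diagonal, so it maps the coordinate subspace $\mathbb R^S$ into the column space of $A_S$. The cover inequality for $\mathbb R^S$ gives $\tau\ge|S|/\operatorname{rank}A_S$. ∎

*Proof of Theorem 5.* Let $r$ be $K$, $K-1$, $k$ or $1$, according to the row of Table 2. Every Jacobian has rank at most $r$, so $\tau\ge\max(1,h/r)$.

Let $\varphi$ be the map from the first hidden layer's output to the answer. For almost all biases, at input $0$ no later neuron is critical and no logits tie. Thus $\varphi$ is analytic near $0$. Write $D\varphi(0)=PW_2$, where $W_2$ is the second weight matrix. Since the input is $0$, the matrix $P$ does not depend on $W_2$.

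The Jacobian of the logits with respect to the second layer's preactivations is the identity for two layers. For more layers it is, apart from zero columns, a product of active submatrices whose dimensions are all at least $K$. So it has rank $K$ for almost all weights.

The softmax Jacobian has left kernel spanned by the all-ones vector, so any $K-1$ of its rows are independent. Hence $P$ has rank $r$ in every case. For almost every $W_2$, any $\min(h,r)$ columns of $PW_2$ are then independent. Thus $\rho(PW_2)=\max(1,h/r)$, and Lemma 7 applies. ∎

*Proof of Theorem 6.* (a) Split the columns into blocks of size $m=\lceil h^2/\varepsilon\rceil$, padding the last block with zeros. Apply Theorem 2 to each block, with a step small enough that $\|v\|_1\le1$. This takes at most $(\tau+\varepsilon)(n+m)$ queries. Every block uses the same injective linear system, which depends only on $g$ and $m$. A fixed left inverse therefore gives error $O(\eta)$.

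(b) We may assume that the attack is deterministic and makes exactly $N<\theta\tau n$ queries. Fix the sequence of cells in which the queries land. There are at most $q^N$ choices. Let $J_1,\dots,J_N$ be the Jacobians of these cells. The weights $1/(\theta n)$ sum to less than $\tau$, so they do not form a cover. Hence some subspace $U$, of dimension $u\ge1$, satisfies
$$\sum_i\dim J_iU<\theta nu.$$

Fix the components in $U^\perp$ of the columns of $X$. Given the earlier rounded answers, the $i$th query is fixed. Its exact answer lies in a fixed translate of $J_iU$, inside a ball of radius $\|J_i\|\sqrt h$. It therefore has at most $C_1\eta^{-\dim J_iU}$ possible roundings, where $C_1$ depends only on $g$. So there are at most $C_1^N\eta^{-\theta nu}$ transcripts.

Each transcript gives one output. That output has error at most $c\eta^\theta$ only on a set of $U$-components of volume at most $(2c\eta^\theta)^{nu}$. The successful $U$-components thus have total volume at most $C_1^N(2c)^{nu}$.

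The $U^\perp$-components range over a set of volume at most $(2\sqrt h)^{n(h-u)}$. Integrate over them, sum over the sequences of cells, and use $N\le hn$. For $c\le1$, the probability of success is at most $(C_2c)^n$, where $C_2\ge1$ depends only on $g$. Taking $c=1/(2C_2)$ completes the proof. ∎
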